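# Onboard Sample Buffers for UAV-assisted Federated Edge Learning: Near-Tight Round Complexity for Smooth Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated edge learning (FEEL) with $K$ unmanned aerial vehicles (UAVs), UAV $k$ senses a fresh batch only with a position-dependent probability $q_k$. Tang *et al.* treat a UAV whose sensing fails as absent, and obtain a convergence bound with a floor that grows with the data heterogeneity $\Lambda^2$. Such a UAV still has a working link, however, and could answer from stored samples. We study the minimum number of rounds when UAV $k$ may retain $m_k$ samples of gradient variance $\sigma_k^2$.

We consider dimension-free first-order schemes with one gradient step per round, smooth strongly convex objectives, and a small target gap. We assume that the condition number is $\kappa\ge36K$, that the $q_k$ are at least $\kappa^{-1/2}$ with harmonic mean at least $1/K$, that $\sigma_k\ge\Lambda$ for UAVs with a buffer, and that the bound on the initial gap is not too small.

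We prove a lower bound for all randomized schemes, in which the buffer enters only through $\min\{\Lambda^2,\sigma_k^2/m_k\}$. We then give a scheme that meets it up to an absolute constant when the sensing probabilities are uniform or every buffer holds a batch, and up to a doubly logarithmic factor otherwise. The largest speedup that buffers can provide is of order $\max\{1,1/(\sqrt K\min_kq_k)\}$.

**Index Terms:** Federated edge learning, UAV deployment, probabilistic sensing, sample buffer, minimax lower bound.

## I. Introduction

### A. Motivations

FEEL trains a shared model from data that stay on edge devices. When the devices are UAVs, the data are sensed during training, and an obstacle can cost a UAV its whole batch. Tang *et al.* [1] model this with a sensing probability that depends on the elevation angle. Only successful UAVs upload, so the analysis resembles that of uplink outages [2]. They bound the training loss from above, require equal sensing probabilities, and minimize the training time subject to their bound. The same requirement appears in later UAV designs [3].

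Two issues remain. *First, an upper bound for one algorithm does not say what probabilistic sensing must cost.* A server could reweight gradients, remember them, or use momentum. *Second, a sensing failure is not a link failure.* A UAV without new data still receives the model, and it can evaluate an old sample at that model. A stored gradient cannot do this, because it is tied to the point where it was computed. The limit on training speed should therefore depend on how many samples a UAV keeps.

### B. Contributions

We add a buffer of $m_k$ samples to the learning model of [1], whose protocol is the case $m_k=0$. We ask three questions: 1) How fast can any scheme learn? 2) Can this limit be attained? 3) In which deployments does a buffer matter?

The answers hold for the one-step first-order schemes of Section III, under the assumptions and operating conditions of Section IV-A.

- **A lower bound for every buffer size:** The bound covers randomized schemes with unlimited server memory, sample replay, and data-dependent eviction. Besides the classical terms, it contains a penalty proportional to $\min\{\Lambda^2,\sigma_k^2/m_k\}$. The penalty persists until UAV $k$ has sensed about $\sqrt{\kappa/K}$ batches.

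- **A matching scheme:** For identical UAVs with batch size $\delta$ and strong convexity $\mu$, the minimum number of rounds needed to reduce the gap from $\Delta$ to $\epsilon$ is, up to absolute constants,
$$
\sqrt\kappa\ln\frac\Delta\epsilon+\frac{\sigma^2}{\mu\epsilon Kq\delta}+\frac1q\sqrt{\frac\kappa K}\,\ln\!\left(1+\frac{\min\{\Lambda^2,\sigma^2/m\}}{\mu\epsilon\sqrt{\kappa K}}\right).
$$
For unequal sensing probabilities, our bounds differ by a factor $O(\ln\ln(\Delta/\epsilon))$.

- **The value of a buffer:** A one-batch buffer removes the penalty, even with unequal sensing probabilities. Under uniform sensing, a buffer of at most $\sigma_k^2/\Lambda^2$ samples gains at most a constant factor. The largest possible gain is of order $\max\{1,1/(\sqrt K\min_kq_k)\}$.

Section II reviews earlier work and Section III gives the model. Section IV states the limits, Section V describes the scheme, and Section VI draws design consequences. Section VII concludes.

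## II. Related Works

Unequal participation can be corrected by reweighting [4] or by storing gradients. Gu *et al.* [5] use stored gradients and obtain a leading noise term governed by the average of $1/q_k$. Their lower bound covers the noise term, but not the additional term that depends on heterogeneity. For noise-free finite sums, the optimal number of gradient evaluations scales as $\sqrt{\kappa K}$ up to logarithms [6], [7], which explains the scale $\sqrt{\kappa/K}$ per UAV. Woodworth *et al.* [8] show that, for homogeneous workers with intermittent communication, the better of two simple methods is optimal up to logarithms. Our converse has a similar form for a different resource.

Agarwal *et al.* [9] give upper bounds for reusing a batch on one machine. Marfoq *et al.* [10] and Zhao and Liang [11] analyze particular federated algorithms with finite client memories. *We know of no earlier minimax bound that accounts jointly for sensing probability, heterogeneity, and buffer size.*

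Our proofs use several known ideas. The hard function is a smoothed maximum, as in [12], with a triangular structure suggested by [13]. Hiding coordinates at random follows [6], and revealing the next coordinate only with small probability follows [14], [8]. The scheme uses the anchor momentum of [15], [16] and a gradient table as in [17]. Its buffer rule is a randomized form of the fixed-fraction policy for energy harvesting [18].

The new steps are a Lipschitz chain that gives both the polynomial and the exponential regime, a blocking argument valid for every retention rule, and an analysis that tolerates unrefreshed table entries without a logarithmic loss.

## III. System Model

### A. Learning Model

The server and $K$ UAVs minimize
$$
F(w)=\frac1K\sum_{k=1}^KF_k(w),\qquad F_k(w)=\mathbb E_{\xi\sim\mathcal P_k}f_k(w;\xi),\qquad w\in\mathbb R^d,
$$
where each $f_k(\cdot;\xi)$ is continuously differentiable. Buffers start empty. Every round has four steps.

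1. **Target sensing:** UAV $k$ succeeds with probability $q_k\in(0,1]$, independently across UAVs and rounds. It then obtains $\delta_k$ independent samples from $\mathcal P_k$. The server learns the outcomes. In [1], $q_k$ is an increasing function of the sensing elevation angle.
2. **Model broadcasting:** The server sends at most $Q$ models.
3. **Local computation and uploading:** Each UAV may report the loss and gradient of every sample on board, fresh or stored, at each of these models.
4. **Sample retention:** UAV $k$ keeps at most $m_k$ of its samples and deletes the rest.

After $N$ rounds the server outputs a model $\hat w$. A *scheme* is any randomized rule for the broadcasts, the retention decisions, and the output. It knows the parameters of Section IV-A, sees samples only through Step 3, and may remember everything it has seen. All its models have norm at most $R$. The numbers $Q$ and $R$ are arbitrary, but must not depend on $d$.

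### B. Training Time

We fix the positions, batch sizes, and bandwidths. Each round occupies a frame of length $T_{\max}$, long enough for every UAV to sense a batch, process $\delta_k$ samples, and upload one gradient. The training time is $NT_{\max}$, so we minimize $N$. (In [1], $T_{\max}$ bounds the mean latency instead.) Our scheme fits in such a frame with $Q=1$. The extra freedom in Steps 2 and 3 only strengthens the lower bound.

## IV. Problem Formulation

### A. Assumptions

Let $w_*$ minimize $F$, and let $F_*=F(w_*)$. The first three assumptions are those of [1], with a common heterogeneity bound $\Lambda>0$ that holds at every point.

**Assumption 1** (Smoothness and strong convexity). Each $F_k$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 2** (Sample gradients). For every $w$, $\mathbb E\nabla f_k(w;\xi)=\nabla F_k(w)$ and $\mathbb E\|\nabla f_k(w;\xi)-\nabla F_k(w)\|^2\le\sigma_k^2$.

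**Assumption 3** (Heterogeneity). For every $w$ and $k$, $\|\nabla F_k(w)-\nabla F(w)\|\le\Lambda$.

**Assumption 4** (Initial gap). $F(0)-F_*\le\Delta$.

The following operating conditions are in force throughout.

- **(C1)** $\kappa\ge36K$, $\ \Delta\ge\Lambda^2/(\mu K)$, and $0<\epsilon\le10^{-4}\Lambda^2/(\mu K^2)$.
- **(C2)** $\sum_k1/q_k\le K^2$, and $q_k\ge\kappa^{-1/2}$ for all $k$.
- **(C3)** $\sigma_k\ge\Lambda$ whenever $m_k\ge1$.

The bound on $\epsilon$ ensures that no UAV can be ignored. Under uniform sensing, the first part of (C2) says that at least one UAV succeeds per round on average. Condition (C3) says that the noise of a single sample is at least the heterogeneity.

The *risk* $\mathcal E$ of a scheme is the supremum of $\mathbb E[F(\hat w)-F_*]$ over all dimensions and all instances satisfying Assumptions 1–4. We seek
$$
N^*=\min\{N:\text{ some $N$-round scheme has }\mathcal E\le\epsilon\}.
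$$

### B. Theoretical Results

The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only. Define
$$
\tau=\sqrt{\frac\kappa K},\qquad \Gamma_k=\min\left\{\Lambda^2,\frac{\sigma_k^2}{m_k}\right\},\qquad S=\frac1{\mu\epsilon K^2}\sum_k\frac{\sigma_k^2}{q_k\delta_k},
$$
with $\Gamma_k=\Lambda^2$ when $m_k=0$.

**Theorem 1.** *Every $N$-round scheme satisfies*
$$
\mathcal E\ge\frac\Delta{32}e^{-5N/\sqrt\kappa}.\tag{1}
$$
*If $N\ge\sqrt\kappa$, it also satisfies*
$$
\mathcal E\ge\frac1{32\mu K^2}\sum_k\min\left\{\Lambda^2,\frac{\sigma_k^2}{Nq_k\delta_k}\right\},\tag{2}
$$
$$
\mathcal E\ge\frac{10^{-6}}{\mu K^2}\sum_k\frac{\Gamma_k}{Nq_k}\,e^{-24Nq_k/\tau}.\tag{3}
$$

*Proof.* See Appendix A. ∎

Bounds (1) and (2) are the classical optimization and statistical limits, adapted to our model. The new bound is (3). It does not contain $\delta_k$, so larger batches cannot reduce it.

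For achievability, define
$$
W(u)=\frac1{\mu K^2u}\sum_k\frac1{q_k}\left(\frac{\sigma_k^2}{\delta_k}+\Gamma_k\mathbf 1\{q_ku<\tau\}\right).\tag{4}
$$
This function is right-continuous, and $uW(u)$ is nonincreasing. Let $I=\lceil\log_2(\Delta/\epsilon)\rceil$ and
$$
N_i=\min\{u\ge\sqrt\kappa:W(u)\le2^i\epsilon\},\qquad i=0,\dots,I.
$$

**Theorem 2.** *The scheme of Section V has risk at most $\epsilon$ and uses $O(\sum_{i=0}^IN_i)$ rounds.*

*Proof.* See Appendix B. ∎

The two theorems match for the uniform deployments considered in [1].

**Corollary 1.** *If $q_k=q$ for all $k$, then for all batch and buffer sizes*
$$
N^*\asymp\sqrt\kappa\ln\frac\Delta\epsilon+S+\frac\tau q\ln\left(1+\frac{\sum_k\Gamma_k}{\mu\epsilon K^2\tau}\right).\tag{5}
$$

**Corollary 2.** *For possibly unequal $q_k$,*
$$
\max_{0\le i\le I}(i+1)N_i\ \lesssim\ N^*\ \lesssim\ \sum_{i=0}^IN_i.\tag{6}
$$
*The two sides differ by a factor $O(\ln\ln(\Delta/\epsilon))$. If $\sigma_k\ge\Lambda$ for all $k$, this factor is also $O(\ln\ln(2+\max_k\delta_k))$. If $m_k\ge\delta_k$ for all $k$, then*
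$$
N^*\asymp\sqrt\kappa\ln\frac\Delta\epsilon+S.\tag{7}
$$

*Proof.* Both corollaries are proved in Appendix C. ∎

**Remark 1. There are three substitutes for a failed UAV.** The server can rely on the other UAVs, at a cost $\Lambda^2$ in (4). It can use stored samples, at a cost $\sigma_k^2/m_k$. It can also use stored gradients, which remove the penalty once the UAV senses about $\tau$ batches per halving of the gap. Under uniform sensing, no combination beats the best choice at each accuracy level by more than a constant factor.

## V. Training Time Minimization

The scheme runs in stages, and each stage halves a bound on the gap. Every sample is evaluated at most once.

### A. Buffer Management

Let $b_k=\min\{m_k,\lfloor\delta_k/2\rfloor\}$ if $\Gamma_k<\Lambda^2$, and let $b_k=0$ otherwise. Let $s_k$ be the number of stored samples at the start of a round. In every round, each stored sample is *released* independently with probability $q_k/2$. Released samples are deleted at the end of the round.

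When sensing succeeds, $b_k$ of the new samples replace the buffer contents at the end of the round, without being evaluated. The other samples, at least $\delta_k/2$ of them, give a mini-batch gradient $g_k$ at the broadcast model.

### B. Gradient Estimation

A stage has a scale $u\ge\sqrt\kappa$. The UAVs in $\mathcal A=\{k:q_ku\ge\tau\}$ use a gradient $v_k'$ stored at the server. Let $\mathbf 1_k$ indicate successful sensing. At a broadcast model $x$, the server forms $\hat g=\frac1K\sum_k\hat g_k$, where
$$
\hat g_k=\begin{cases}
v_k'+\dfrac{\mathbf 1_k}{q_k}(g_k-v_k'),&k\in\mathcal A,\\[2mm]
\dfrac2{q_ks_k}\displaystyle\sum_{\xi\text{ released}}\nabla f_k(x;\xi),&k\notin\mathcal A,\ s_k\ge1,\\[2mm]
\dfrac{\mathbf 1_k}{q_k}\,g_k,&k\notin\mathcal A,\ s_k=0.
\end{cases}\tag{8}
$$

### C. The Staged Scheme

A stage of scale $u$ uses the parameters
$$
M=\left\lceil\frac{2u}\tau\right\rceil,\quad P=\lceil288\tau\rceil,\quad n=PM,\quad\alpha=\frac{48}n,\quad\beta=\frac1{4M},\quad\gamma=\frac\alpha\mu,\quad\eta=\frac\alpha{\sqrt{\mu L}}.
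$$

**Algorithm 1.** Start with $w=0$ and a table $v_1=\dots=v_K=0$. For $i=I,I-1,\dots,0$, run the following stage with $u=40N_i$. Then output $w$.

1. Copy the table by setting $v_k'=v_k$. Set $y_0=z_0=\tilde w_0=\tilde w_1=w$.
2. For epochs $p=1,\dots,P$:
   - (a) Broadcast $\tilde w_p$ for $M$ rounds. Whenever a UAV $k\in\mathcal A$ senses, set $v_k'=g_k$.
   - (b) For $t=(p-1)M+1,\dots,pM$, use one round to broadcast
   $$x_t=(1-\alpha-2\beta)y_{t-1}+\alpha z_{t-1}+\beta\tilde w_p+\beta\tilde w_{p-1}.$$
   Form $\hat g^{(t)}$ by (8), and set $y_t=x_t-\eta\hat g^{(t)}$ and $z_t=z_{t-1}-\gamma\hat g^{(t)}$.
   - (c) Let $\tilde w_{p+1}$ be the mean of the $y_t$ in this epoch.
3. Let $w$ be the mean of $y_1,\dots,y_n$. Broadcast $w$ for $\lceil3u\rceil$ rounds. Whenever any UAV $k$ senses, set $v_k=g_k$.

If a model to be broadcast has norm above $R$, the scheme stops and outputs $0$.

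## VI. Performance Evaluation

The comparisons below are analytical.

### A. Comparison with the Earlier Bound

As the number of rounds grows, the bound of [1, Theorem 1] tends to $G/(\mu\eta(1-4L\eta))$ in the notation of that paper. Its aggregation weights sum to one, so $G\ge\eta\Lambda^2$. The limit is therefore at least $\Lambda^2/\mu$ for every learning rate, batch size, and deployment. Theorem 2 reaches arbitrarily small gaps without equal sensing probabilities, and Corollaries 1 and 2 limit any further improvement.

### B. Impact of the Buffer Size

If $m_k\le\sigma_k^2/\Lambda^2$ for all $k$, then $\Gamma_k=\Lambda^2$, and (5) is the same as with no buffer. Beyond this size the penalty $\Gamma_k$ falls as $1/m_k$. At $m_k=\delta_k$, (7) shows that sensing failures cost only the lost samples. The deployment then matters only through $\sum_k\sigma_k^2/(q_k\delta_k)$, and larger buffers gain at most a constant factor.

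### C. Impact of the UAV Positions

**Proposition 1.** *Suppose $\sigma_k\ge\Lambda$ for all $k$. Let $q_{\min}=\min_kq_k$ and $\lambda=\max\{1,1/(q_{\min}\sqrt K)\}$. Buffers of any size reduce $N^*$ by a factor $O(\lambda)$ relative to no buffers. For every sufficiently small $\epsilon$, there are batch sizes for which one-batch buffers reduce it by a factor $\Omega(\lambda)$.*

*Proof.* The indicators in (4) vanish for $u\ge\lambda\sqrt\kappa$, so $N_i\le\lambda\sqrt\kappa+2^{-i}S$. Without buffers, Theorem 2 thus gives $N^*\lesssim\lambda\sqrt\kappa\ln(\Delta/\epsilon)+S$. With any buffers, (16) in Appendix C gives $N^*\gtrsim\sqrt\kappa\ln(\Delta/\epsilon)+S$. This proves the first claim.

The second claim is trivial for $\lambda=1$. Otherwise, choose the batch sizes so that $S\le\sqrt\kappa$. With one-batch buffers, (7) gives $N^*\asymp\sqrt\kappa\ln(\Delta/\epsilon)$. Without buffers, (17) applied to a UAV with probability $q_{\min}$ gives
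$$
N^*\gtrsim\lambda\sqrt\kappa\ln\left(1+\frac{\Lambda^2}{\mu\epsilon K^2\tau}\right).
$$
The ratio of the two logarithms tends to one as $\epsilon\to0$. ∎

**Remark 2. The critical sensing probability is of order $1/\sqrt K$.** For large enough $\kappa$, the gain reaches order $\sqrt K$ when all $q_k=1/K$. It reaches order $K^{3/2}$ when $q_1=2/K^2$ and the other probabilities are at least $2/K$. The simulation setting of [1] has $q_k>0.99$, where buffers gain at most a constant factor. They matter in obstructed or low-elevation deployments.

## VII. Conclusion

Under (C1)–(C3), we determined the minimax number of rounds for probabilistic sensing with finite buffers. The result is tight up to constants for uniform sensing or one-batch buffers. A doubly logarithmic gap remains in general, and we have not optimized the constants.

The converse has two further limits. It does not cover several sequential local steps in a round. Also, for $m_k\ge1$ its individual sample losses need not be convex or $L$-smooth, which the assumptions of [1] permit. Stronger assumptions on each sample could make small buffers more useful.

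## Appendix A: Proof of Theorem 1

We state two lemmas, derive the theorem, and then prove the lemmas. For $x\in\mathbb R^\ell$, the vectors $x_{<j}$, $x_{\le j}$, and $x_{\ge j}$ keep the indicated coordinates and set the others to zero. Let $L'=L-\mu$, so that $L'\ge35L/36$.

### A. Converse Analysis

Fix an integer $\ell\ge1$, numbers $G,\nu>0$, and $\omega\in(0,1/2]$ with $\omega^2\ge8\nu/L'$. Define $c\in\mathbb R^\ell$ and the numbers $t_j$ and $r$ by
$$
c_j=\frac{G\omega}3(1-\omega)^{(j-1)/2},\qquad t_j=\|c_{\ge j}\|^2,\qquad r=\frac{c_\ell^2}{12G\nu}.
$$
Summing the geometric series gives $t_j\le c_j^2/\omega$, and
$$
t_j\ge\frac{G^2\omega}{18}(1-\omega)^{j-1}\qquad\text{if }\ell-j\ge1/\omega.\tag{9}
$$

**Lemma 1.** *There is a convex, $L'$-smooth, $G$-Lipschitz function $h$ on $\mathbb R^\ell$ with the following properties.*

*(i) If $\|x_{\ge j}\|<3r$, then $h(x)=h(x_{\le j})$.*

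*(ii) The function $\frac\nu2\|x\|^2+h(x)$ is minimized at $-c/\nu$, and its gap at $0$ is at most $2t_1/\nu$.*

**Lemma 2.** *Let $m\ge0$, and let $\xi_1,\dots,\xi_\ell$ be independent Bernoulli variables with mean $1/(m+1)$. There are $C^1$ functions $D_j$ such that*
$$
h(x;\xi)=h(x)+\sum_j\big(1-(m+1)\xi_j\big)D_j(x)
$$
*has mean $h$ and gradient variance at most $36mG^2$. On the open set where $|x_i|<r/\sqrt\ell$ for all $i\ge J$,*
$$
h(x;\xi)=h(x_{<J})+\sum_{j<J}\big(1-(m+1)\xi_j\big)D_j(x_{<J})+(m+1)\xi_J\big[h(x_{\le J})-h(x_{<J})\big].\tag{10}
$$

**1) The instance for (3).** Since $N\ge\sqrt\kappa$, (C2) gives $Nq_k\ge1$. For UAV $k$, apply the lemmas with
$$
\nu=K\mu,\qquad G_k^2=\frac{\Gamma_k}{36},\qquad\omega_k=\max\left\{\frac3\tau,\frac1{2Nq_k}\right\},\qquad m=m_k,
$$
and a common $\ell\ge N+1+\max_k1/\omega_k$. These values are admissible because $\tau\ge6$ and $9/\tau^2\ge8K\mu/L'$. We add an index $k$ to the resulting objects.

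Choose $K\ell$ distinct positions $\iota(k,j)\in\{1,\dots,d\}$ uniformly at random. Put $x^k=(w_{\iota(k,j)})_{j\le\ell}$ and
$$
f_k(w;\xi)=\frac\mu2\|w\|^2+h_k(x^k;\xi).
$$
Assumptions 1 and 2 follow from the lemmas. Assumption 3 holds because $2\max_kG_k\le\Lambda$. Assumption 4 holds because the blocks are orthogonal, so that
$$
F(0)-F_*\le\frac{\|\nabla F(0)\|^2}{2\mu}\le\frac{\sum_kG_k^2}{2\mu K^2}\le\Delta.
$$
By Lemma 1(ii), block $k$ of $w_*$ equals $-c^k/(K\mu)$.

**2) An ideal run.** Give each UAV a counter $J_k$, initially $1$. In the ideal run, its answers are computed with the right side of (10), at $J=J_k$, in place of $h_k(\cdot;\xi)$. After Step 3 of a round, increase $J_k$ by one if some sample on board has $\xi_{J_k}=1$.

In each round, call the bits $\xi_j$ with $j\le J_k$ of the samples on board *exposed*, using the counter value before the increase. When a counter leaves the value $j$, call $\iota(k,j)$ exposed. Everything the scheme sees is a function of the sensing outcomes, its own randomness, and the exposed variables. Given these, the other bits are still independent Bernoulli variables, and the other positions are uniform among the unused positions.

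Call a broadcast or output model *bad* if $|w_{\iota(k,j)}|\ge r_k/\sqrt\ell$ for some $k$ and some $j\ge J_k$. A model has at most $\ell R^2/r_k^2$ coordinates of that size. Hence the ideal run contains a bad model with probability at most
$$
(NQ+1)\,K\ell\,\frac{\ell R^2/\min_kr_k^2}{d-K\ell},
$$
which tends to zero as $d\to\infty$. If it contains none, then (10) and induction show that the real run, with the same randomness, is identical to it.

**3) Progress of the counters.** When $J_k$ reaches a value $j$, no bit $\xi_j$ of UAV $k$ has been exposed. The retention step that follows is therefore independent of those bits. Call level $j$ *blocked* if every retained sample has $\xi_j=0$. Given that level $j$ is reached, it is blocked with probability at least
$$
\left(1-\frac1{m_k+1}\right)^{m_k}\ge\frac1e.
$$
An empty buffer always blocks, which covers level $1$ and the case $m_k=0$.

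To leave a blocked level $j$, the UAV must sense successfully in a round that starts with $J_k=j$. Different levels need different rounds. The number of blocked levels is thus at most one more than the number of successes. Taking expectations, the final counter satisfies
$$
\mathbb EJ_k\le e(Nq_k+1)\le5.5\,Nq_k.
$$

**4) The resulting gap.** If the output is not bad, then $\|x^k_{\ge J_k}\|<r_k\le\sqrt{t_{k,J_k}}/(2\nu)$. Strong convexity and (9) give
$$
F(\hat w)-F_*\ge\frac\mu2\sum_k\frac{t_{k,J_k}}{4\nu^2}\ge\sum_k\frac{G_k^2\omega_k(1-\omega_k)^{J_k-1}}{144\mu K^2}.\tag{11}
$$
We have $1-\omega\ge e^{-1.4\omega}$ on $[0,1/2]$. By Jensen's inequality,
$$
\mathbb E(1-\omega_k)^{J_k}\ge e^{-8\omega_kNq_k}\ge e^{-4-24Nq_k/\tau}.
$$
The right side of (11) is bounded independently of $d$, so bad runs contribute nothing as $d\to\infty$. The risk is at least the average over the random positions. Using $\omega_k\ge1/(2Nq_k)$ and $36\cdot144\cdot2e^4<10^6$ gives (3).

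**5) Proof of (1).** Give all UAVs the same noise-free loss $\frac\mu2\|w\|^2+h(x)$ on one hidden block. Take $\nu=\mu$, $\omega=3/\sqrt\kappa$, $G^2=9\mu\Delta/(2\omega)$, and $\ell\ge N+1+1/\omega$. By Lemma 1(ii), the initial gap is at most $\Delta$.

Repeat steps 2 and 4 with $m=0$ and a single counter that increases in every round. The gap is at least
$$
\frac{t_{N+1}}{8\mu}\ge\frac\Delta{32}(1-\omega)^N,
$$
which gives (1).

**6) Proof of (2).** Let $d=K$ and $f_k(w;\xi)=\frac\mu2\|w\|^2-\xi w_k$. Take $\xi\sim\mathcal N(\pm\theta_k,\sigma_k^2)$, with independent uniform signs and
$$
\theta_k^2=\frac14\min\left\{\Lambda^2,\frac{\sigma_k^2}{Nq_k\delta_k}\right\}.
$$
Assumptions 1–4 hold as in step 1. Terms with $\theta_k=0$ need no argument.

Reveal all samples to the scheme. Flipping sign $k$ changes the law of the data by a Kullback–Leibler divergence of $2Nq_k\delta_k\theta_k^2/\sigma_k^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So with probability at least $1/4$, $\hat w_k$ fails to have the sign of the optimal coordinate $\pm\theta_k/(\mu K)$. This costs at least $\theta_k^2/(2\mu K^2)$. Summing over $k$ gives (2). ∎

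### B. Proof of Lemma 1

Let $e_j$ be the $j$th unit vector. Put $a_j=c_{<j}+(2c_j/\omega)e_j$ for $j\le\ell$, and put $a_{\ell+1}=c$ and $t_{\ell+1}=0$. Define
$$
h(x)=\min_y\left\{\max_{1\le j\le\ell+1}\Big(\langle a_j,y\rangle+\frac{t_j}\nu\Big)+\frac{L'}2\|x-y\|^2\right\}.
$$
This Moreau envelope is convex and $L'$-smooth. By the optimality condition for $y$, we have $v=\nabla h(x)$ exactly when $v$ is a convex combination of those $a_j$ whose affine pieces are maximal at $y=x-v/L'$. Since $\|a_j\|^2\le G^2\omega/9+4G^2/9\le G^2$, the function is $G$-Lipschitz.

(i) Let $\|x_{\ge j}\|<3r$, $v=\nabla h(x)$, and $i>j$. The vector $a_i-a_j$ vanishes before coordinate $j$, lies in $[-2c_j/\omega,0]$ at coordinate $j$, and is nonnegative afterwards. Also, $v\ge0$ and $v_j\le2c_j/\omega$. Hence, at $y=x-v/L'$,
$$
\langle a_i-a_j,y\rangle+\frac{t_i-t_j}\nu<6Gr+\frac{4c_j^2}{\omega^2L'}-\frac{c_j^2}\nu\le\frac{c_\ell^2}{2\nu}+\frac{c_j^2}{2\nu}-\frac{c_j^2}\nu\le0.
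$$
No piece $i>j$ is maximal, so $\nabla h(x)$ vanishes after coordinate $j$. Integrating along the segment from $x$ to $x_{\le j}$ proves (i).

(ii) Take $x=-c/\nu$ and $v=c$, so that $y=-(1/\nu+1/L')c$. For $j\le\ell$,
$$
\langle a_j-c,c\rangle=\frac{2c_j^2}\omega-t_j\ge t_j.
$$
Thus piece $\ell+1$ is maximal at $y$, and $\nabla h(x)=c=-\nu x$. The minimum value is $-t_1/(2\nu)-t_1/(2L')\ge-t_1/\nu$, while $h(0)\le t_1/\nu$. ∎

### C. Proof of Lemma 2

Define
$$
\chi_j(x)=\left(1-\frac1{r^2}\sum_{i\ge j}\Big(|x_i|-\frac r{\sqrt\ell}\Big)_+^2\right)_+^2,\qquad D_j(x)=\chi_j(x)\big[h(x_{<j})-h(x_{\le j})\big].
$$
The cutoff $\chi_j$ is $C^1$, takes values in $[0,1]$, and has $\|\nabla\chi_j\|\le2/r$. It vanishes when $\|x_{\ge j}\|\ge2r$. On its support the bracket is at most $2Gr$ in absolute value. Hence $\|\nabla D_j\|\le4G+2G=6G$.

At any $x$, at most one $D_j$ has a nonzero gradient. To see this, let $j$ be the first index with $\|x_{\ge j}\|<3r$, or $\ell+1$ if there is none. For $i<j$, the cutoff $\chi_i$ vanishes near $x$. For $i>j$, Lemma 1(i) gives $h(x_{<i})=h(x_{\le j})=h(x_{\le i})$ near $x$. The coefficients $1-(m+1)\xi_j$ have mean $0$ and variance $m$, which proves the first claim.

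Now let $|x_i|<r/\sqrt\ell$ for all $i\ge J$. Then $h(x)=h(x_{\le J})$ and $\chi_J(x)=1$. Moreover, $D_j(x)=0$ for $j>J$, and $D_j(x)=D_j(x_{<J})$ for $j<J$. Substitution gives (10). ∎

## Appendix B: Proof of Theorem 2

### A. Convergence Analysis

We first analyze Algorithm 1 without the stopping rule. By induction on the rounds, all its variables have second moments bounded in terms of the parameters alone, independently of $d$.

Let $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Every convex $L$-smooth function $\phi$ satisfies $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2LD_\phi(x,y)$ [19, Theorem 2.1.5]. Averaging over the UAVs gives
$$
\frac1K\sum_k\|\nabla F_k(x)-\nabla F_k(y)\|^2\le2LD_F(x,y).\tag{12}
$$

For a table entry $v_k$, let $\bar v_k$ be the exact gradient of $F_k$ at the model where the entry was computed. Let $\bar v_k=0$ if the entry was never written. Define $\bar v_k'$ in the same way. The round in which an entry was written is determined by the sensing outcomes. Given those outcomes, its samples are independent of the model at which they were evaluated. Therefore
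$$
\mathbb E\|v_k'-\bar v_k'\|^2\le2\sigma_k^2/\delta_k.\tag{13}
$$

At the start of a stage, define the potential
$$
\Psi=\mathbb E[F(w)-F_*]+\frac1{2LK}\sum_k\mathbb E\|\bar v_k-\nabla F_k(w_*)\|^2.
$$
Let $\pi$ bound, for every UAV, the probability that it has not sensed before the stage. For $t$ in epoch $p$, put
$$
B_t=\mathbb E\big[D_F(\tilde w_p,x_t)+D_F(\tilde w_{p-1},x_t)\big].
$$

**Lemma 3.** *Given the past, $\hat g^{(t)}$ has mean $\nabla F(x_t)$. Moreover,*
$$
\sum_{t=1}^n\mathbb E\|\hat g^{(t)}\|^2\le5\sum_t\mathbb E\|\nabla F(x_t)\|^2+\frac{9LM}K\sum_tB_t+\frac{6LM^2}K\Psi+n\mu u\big(50W(u)+2\pi\Delta\big).
$$

**Lemma 4.** *A stage uses at most $1738u$ rounds and ends with potential at most $\Psi/4+10W(u)+\pi\Delta/3$.*

Initially, $\Psi\le\Delta+\Lambda^2/(2L)\le2\Delta$. In stage $i$ we have $W(40N_i)\le2^i\epsilon/40$.

Since $q_ku\ge1$, a UAV fails throughout Step 3 of a stage with probability at most $e^{-3}<1/8$. We may thus take $\pi=8^{-(I-i)}$ in stage $i$. By Lemma 4, the final expected gap is at most
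$$
\frac{2\Delta}{4^{I+1}}+\sum_{i=0}^I4^{-i}\left(\frac{2^i\epsilon}4+\frac{8^{-(I-i)}\Delta}3\right)\le\frac\epsilon2+\frac{2\epsilon^2}\Delta\le0.6\,\epsilon.
$$

By Markov's inequality, there is an $R$ independent of $d$ for which the stopping rule applies with probability at most $0.4\epsilon/\Delta$. The output $0$ has gap at most $\Delta$, so the risk is at most $\epsilon$. The number of rounds is at most $1738\cdot40\sum_iN_i$. ∎

### B. Proof of Lemma 3

Condition on all earlier sensing outcomes, releases, and evaluated samples. Stored samples have not been evaluated, so they are still independent draws from $\mathcal P_k$. The estimates (8) are therefore conditionally independent, with means $\nabla F_k(x_t)$. Let $V_k$ be the conditional variance of $\hat g_k$. Then
$$
\mathbb E\|\hat g^{(t)}\|^2=\mathbb E\|\nabla F(x_t)\|^2+\frac1{K^2}\sum_k\mathbb EV_k.
$$
We use two facts. If $\zeta$ is a Bernoulli variable with mean $a$, independent of $X$, then $\zeta X/a$ has variance at most $\mathbb E\|X\|^2/a$. Also, $\|\nabla F_k\|^2\le2\Lambda^2+2\|\nabla F\|^2$.

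**1) UAVs outside $\mathcal A$.** If $s_k=0$, then
$$
q_kV_k\le\frac{2\sigma_k^2}{\delta_k}+2\Lambda^2+2\|\nabla F(x_t)\|^2.
$$
This is the only case when $\Gamma_k=\Lambda^2$.

Suppose instead that $\Gamma_k=\sigma_k^2/m_k<\Lambda^2$. Then $\sigma_k\ge\Lambda$ by (C3). For $s_k\ge1$ we have $q_kV_k\le6\sigma_k^2/s_k+4\|\nabla F(x_t)\|^2$. So for every $s_k\ge0$,
$$
q_kV_k\le\frac{2\sigma_k^2}{\delta_k}+\frac{12\sigma_k^2}{s_k+1}+4\|\nabla F(x_t)\|^2.
$$

If $j$ full rounds have passed since the last refill, then $s_k$ is binomial with parameters $b_k$ and $(1-q_k/2)^j$. A binomial variable $X$ with parameters $b$ and $a$ satisfies $\mathbb E[1/(X+1)]\le1/((b+1)a)$. Since $1-q_k\le(1-q_k/2)^2$,
$$
\mathbb E\,\frac{\mathbf 1\{\text{sensed earlier}\}}{s_k+1}\le\sum_{j\ge0}\frac{q_k(1-q_k)^j}{(b_k+1)(1-q_k/2)^j}\le\frac2{b_k+1}\le\frac2{m_k}+\frac4{\delta_k}.
$$
If the UAV has never sensed, we use the bound for $s_k=0$. For either value of $\Gamma_k$, we obtain
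$$
q_k\mathbb EV_k\le50\left(\frac{\sigma_k^2}{\delta_k}+\Gamma_k\right)+2\pi\Lambda^2+4\,\mathbb E\|\nabla F(x_t)\|^2.
$$

**2) UAVs in $\mathcal A$.** Here $q_kV_k\le2\sigma_k^2/\delta_k+\|\nabla F_k(x_t)-v_k'\|^2$. Inserting $\nabla F_k(\tilde w_p)$ and $\bar v_k'$, and using (13), gives
$$
q_k\mathbb EV_k\le\frac{8\sigma_k^2}{\delta_k}+3\,\mathbb E\|\nabla F_k(x_t)-\nabla F_k(\tilde w_p)\|^2+3\,\mathbb E\|\nabla F_k(\tilde w_p)-\bar v_k'\|^2.
$$
Define
$$
H_p=\frac1K\sum_{k\in\mathcal A}\mathbb E\|\nabla F_k(\tilde w_p)-\bar v_k'\|^2,
$$
evaluated after Step 2(a) of epoch $p$, or at the start of the stage if $p=0$.

We have $1/q_k\le M/2$ on $\mathcal A$. By (C2), $K^{-2}\sum_k1/q_k\le\min\{1,u/K\}$. Summing over all UAVs, and using (12) and $\Lambda^2\le\mu K\Delta$, we obtain
$$
\mathbb E\|\hat g^{(t)}\|^2\le5\,\mathbb E\|\nabla F(x_t)\|^2+\frac{3M}{2K}(2LB_t+H_p)+\mu u\big(50W(u)+2\pi\Delta\big).\tag{14}
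$$

**3) Unrefreshed entries.** A UAV in $\mathcal A$ fails throughout Step 2(a) with probability at most $e^{-2}<1/4$, independently of $\tilde w_p$ and of its old entry. Otherwise its term in $H_p$ is zero. Thus, for every $t$ in epoch $p$,
$$
H_p\le\frac12H_{p-1}+\frac1{2K}\sum_k\mathbb E\|\nabla F_k(\tilde w_p)-\nabla F_k(\tilde w_{p-1})\|^2\le\frac12H_{p-1}+2LB_t.
$$
The last step inserts $\nabla F_k(x_t)$ and applies (12). Summing over $t$ gives
$$
M\sum_{p=1}^PH_p\le MH_0+4L\sum_tB_t.
$$
Inserting $\nabla F_k(w_*)$ and applying (12) gives $H_0\le4L\Psi$. Summing (14) over $t$ completes the proof. ∎

### C. Proof of Lemma 4

Since $u\ge\tau\ge6$, we have $576u\le n\le867u$. The stage uses $2n+\lceil3u\rceil\le1738u$ rounds. The parameters satisfy $\alpha+2\beta\le1$ and
$$
\gamma\le\frac1{12\mu u},\qquad L\eta^2=\alpha\gamma\le\frac\eta5,\qquad\frac{\alpha\gamma LM^2}K=\left(\frac{48\tau}P\right)^2\le\frac1{36}.\tag{15}
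$$

Write $Y_t=\mathbb E[F(y_t)-F_*]$, $\tilde Y_p=\mathbb E[F(\tilde w_p)-F_*]$, and $Z_t=\frac\mu2\mathbb E\|z_t-w_*\|^2$. Evaluate the tangent plane of $F$ at $x_t$ on the convex combination that defines $x_t$. By convexity,
$$
\mathbb E[F(x_t)-F_*]\le(1-\alpha-2\beta)Y_{t-1}+\beta(\tilde Y_p+\tilde Y_{p-1}-B_t)+\alpha\,\mathbb E\langle\nabla F(x_t),z_{t-1}-w_*\rangle.
$$
By the update of $z_t$, the last term equals $Z_{t-1}-Z_t+\frac{\alpha\gamma}2\mathbb E\|\hat g^{(t)}\|^2$. By smoothness,
$$
Y_t\le\mathbb E[F(x_t)-F_*]-\eta\,\mathbb E\|\nabla F(x_t)\|^2+\frac{L\eta^2}2\mathbb E\|\hat g^{(t)}\|^2.
$$
Combining these gives
$$
Y_t+Z_t\le(1-\alpha-2\beta)Y_{t-1}+Z_{t-1}+\beta(\tilde Y_p+\tilde Y_{p-1}-B_t)-\eta\,\mathbb E\|\nabla F(x_t)\|^2+\alpha\gamma\,\mathbb E\|\hat g^{(t)}\|^2.
$$

Sum over $t$ and apply Lemma 3. By (15), the terms in $B_t$ and in $\|\nabla F(x_t)\|^2$ have nonpositive coefficients. Convexity and $\tilde w_0=\tilde w_1=y_0$ give
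$$
\beta M\sum_{p=1}^P(\tilde Y_p+\tilde Y_{p-1})\le\frac34Y_0+2\beta\sum_{t=1}^nY_t.
$$
Also, $Z_0\le Y_0\le\Psi$. Therefore
$$
\alpha\sum_{t=1}^nY_t\le\left(1+1+\frac34+\frac16\right)\Psi+\frac{\alpha n}{12}\big(50W(u)+2\pi\Delta\big).
$$
Since $\alpha n=48$, the new model has expected gap
$$
Y\le\frac\Psi{16}+5W(u)+\frac{\pi\Delta}6.
$$

In Step 3, each old table entry survives with probability at most $1/8$, independently of the past. By (12), the table part of the new potential is at most $\Psi/8+Y$. The new potential is thus at most $\Psi/8+2Y$, which is the claim. ∎

## Appendix C: Proofs of Corollaries 1 and 2

### A. Consequences of Theorem 1

Let $N=N^*$. By (C1), $\Delta/\epsilon\ge10^4$. Hence (1) gives $N\ge\frac15\sqrt\kappa\ln(\Delta/(32\epsilon))\ge\sqrt\kappa$, so (2) and (3) apply. No minimum in (2) can equal $\Lambda^2$, since that would contradict (C1). Therefore
$$
N\ge\frac{\sqrt\kappa}{10}\ln\frac\Delta\epsilon\ge\frac{(I+1)\sqrt\kappa}{20},\qquad N\ge\frac S{32}.\tag{16}
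$$

Next, let $\mathcal B$ be a set of UAVs with a common probability $q$. Put $U=\sum_{k\in\mathcal B}\Gamma_k/(\mu\epsilon K^2\tau)$ and $x=Nq/\tau$. By (3), $10^{-6}U\le xe^{24x}\le e^{25x}-1$. Concavity of the logarithm then gives
$$
N\gtrsim\frac\tau q\ln(1+U).\tag{17}
$$

### B. Proof of Corollary 1

Take $\mathcal B$ to be all UAVs. The lower bound follows from (16) and (17). For the upper bound, (4) gives
$$
N_i\le\sqrt\kappa+2^{1-i}S+\frac\tau q\min\{1,2^{1-i}U\}.
$$
Since $\sum_{i\ge0}\min\{1,2^{1-i}U\}\lesssim\ln(1+U)$, Theorem 2 gives (5). ∎

### C. Proof of Corollary 2

Fix $i\le I$ and put $u=10^7N/(i+1)$. By (16), $u\ge\sqrt\kappa$. If $q_ku<\tau$, then $Nq_k/\tau<10^{-7}(i+1)$. So (3) and (16) give
$$
W(u)\le\frac{i+1}{10^7}\left(32+10^6e^{24(i+1)/10^7}\right)\epsilon\le2^i\epsilon.
$$
Thus $(i+1)N_i\le10^7N$. Together with Theorem 2, this proves (6).

Let $A=\max_i(i+1)N_i$. The harmonic sum gives $\sum_iN_i\le(1+\ln(I+1))A$, which is the first bound on the ratio.

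Suppose $\sigma_k\ge\Lambda$ for all $k$, and let $\bar\delta=1+\max_k\delta_k$. Then $\epsilon S/u\le W(u)\le\bar\delta\epsilon S/u$, so $S\le N_0$ and $N_i\le\sqrt\kappa+2^{-i}\bar\delta S$. Put $i_0=\lceil\log_2\bar\delta\rceil$. The terms with $i\ge i_0$ sum to at most $(I+1)\sqrt\kappa+2S\le3A$. The others sum to at most $(1+\ln i_0)A$. This is the second bound on the ratio.

Finally, if $m_k\ge\delta_k$ for all $k$, then $W(u)\le2\epsilon S/u$ and $N_i\le\sqrt\kappa+2^{1-i}S$. Theorem 2 and (16) give (7). ∎
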